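# Bounded variation of subgradients modulo a finite-dimensional space: the oracle cost of invariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficiency estimates based on the variation of subgradients do not change when a linear function is added to the objective. This invariance costs one call of the oracle. We study the cost of invariance with respect to a larger space $\Psi$.

Let the feasible set be a Euclidean ball in $R^n$, $n\ge2$. Let $\Psi$ be finite-dimensional, contain the affine functions, and be spanned by convex real-analytic functions. We prove that no method, even a randomized one, can guarantee any finite accuracy on all convex members of $\Psi$ with fewer calls than are needed to recover the whole function by interpolation. This gives the exact complexity of minimizing convex polynomials of degree at most $p$ with unrestricted coefficients. For fixed $p\ge3$ it is $(1+o(1))\,n^{p-1}/p!$.

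In the other direction, a variant of dual averaging achieves invariance with respect to $k$ additional functions, in any norm, at an additive cost of $O(k)$ calls. In the worst case this order is optimal.

**Keywords:** convex optimization, black-box methods, lower complexity bounds, dual averaging, Hermite interpolation.

## 1 Introduction

**Motivation.** Let $f$ be a convex function on a compact convex set $Q\subset R^n$ with nonempty interior. We are interested in the problem

$$f^*=\min\{f(x):\ x\in Q\},\tag{1.1}$$

where an oracle returns, at any $x\in Q$, the value $f(x)$ and a subgradient $g_x$. Nesterov [12] showed that dual averaging needs no bound on the size of the subgradients. It is enough to have

$$\|g_x-g_y\|_*\le M,\qquad x,y\in Q.\tag{1.2}$$

An $\varepsilon$-solution is then found in $O(1+M^2R^2/\varepsilon^2)$ calls, where $R$ is the size of $Q$ measured by a prox-function. The objective may have an arbitrarily large linear part, since one iteration removes it.

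This rate leaves little room for improvement. Its order is optimal in Euclidean spaces of large dimension [11], and Zoll and Grimmer [15] have found an exactly minimax optimal Euclidean method under (1.2). Diakonikolas and Guzmán [4] refined the assumption by making it local. Here we ask how far the *invariance* can be extended. Can the linear functions be replaced by a larger space, such as the polynomials of degree four? If so, what replaces the one iteration?

Let $\Psi$ be a finite-dimensional space of continuously differentiable functions on $Q$ that contains the affine functions. Denote by $\mathcal F(\Psi,M)$ the class of problems (1.1) such that, for some $\psi\in\Psi$,

$$\|(g_x-\nabla\psi(x))-(g_y-\nabla\psi(y))\|_*\le M,\qquad x,y\in Q.\tag{1.3}$$

The function $\psi$ is unknown and its size is not restricted. If $\Psi$ consists of the affine functions, we recover (1.2).

Let $\mathcal N(\Psi,M,\varepsilon)$ be the smallest number of calls with which a deterministic method can guarantee $f(\hat x)-f^*\le\varepsilon$, $\hat x\in Q$, on this class. The method knows $Q,\Psi,M,\varepsilon$, and only oracle calls are counted.

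The obvious way to remove $\psi$ is to learn it. Define the *interpolation number* $\nu(\Psi)$ as the smallest $N$ for which there are points $z_1,\dots,z_N\in Q$ such that

$$q\in\Psi,\quad q(z_i)=0,\quad \nabla q(z_i)=0,\quad i=1,\dots,N\qquad\Longrightarrow\qquad q=0.\tag{1.4}$$

Clearly, $\dim\Psi/(n+1)\le\nu(\Psi)\le\dim\Psi$. Interpolation looks wasteful: it ignores both convexity and adaptivity, and it recovers all coefficients when we want only one point. Our main result is that not a single call can be saved under the following assumption.

**(A)** *$Q$ is the unit ball of the Euclidean space $R^n$, $n\ge2$. The functions of $\Psi$ are real-analytic in a neighborhood of $Q$, and $\Psi$ is spanned by those of its members that are convex on $Q$.*

We prove three statements.

1. Under (A), $\mathcal N(\Psi,M,\varepsilon)\ge\nu(\Psi)$ for all $M\ge0$ and $\varepsilon>0$. The same bound holds for randomized methods with any fixed positive probability of success. It is attained when $M/\varepsilon$ is below a positive threshold depending on $\Psi$.
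2. On the unit Euclidean ball, for polynomials of a fixed degree $p\ge4$, the complexity is $(1+o(1))\,n^{p-1}/p!$ as $n\to\infty$, provided that $\ln(1+M/\varepsilon)=o(n^{p-2})$. For $M=0$ we give its exact value for all $n,p\ge2$.
3. Without (A), and in any norm, $\mathcal N(\Psi,M,\varepsilon)\le3k+1+\lceil4M^2R^2/\varepsilon^2\rceil$ for $M>0$, where $k=\dim\Psi-n-1$. On Euclidean balls of large dimension this is optimal up to an absolute factor, in the worst case over $\Psi$ with given $k$.

The closest earlier lower bounds concern linear algebra. Rabin [13] showed that the exact solution of a linear system requires of the order of $n^2$ adaptively chosen scalar products. For convex quadratic functions, of the order of $n$ gradients are necessary at high accuracy; see [10] for deterministic methods and [3] for randomized ones. We know of no earlier bound superlinear in $n$ for convex polynomials of a fixed degree, and of no exact bound for general spaces.

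The quadratic bounds already hold at polynomially small relative accuracy. Our proof uses compactness and gives no explicit bound on the size of the hard functions. This size has to be large when $\nu(\Psi)\gg n$; see (1.5) below.

Section 2 studies the optimal value of (1.1) as a function of the objective. Section 3 derives the lower bound, and Section 4 applies it to polynomials. Section 5 presents the dual averaging scheme.

**Notations and generalities.** Assumption (A) is in force in Sections 2–4. There we fix a Euclidean norm $|\cdot|$ on $\Psi$. The coordinates of $x$ are denoted by $x^{(j)}$, and $\ln_+t=\ln\max\{1,t\}$. We often use the fact that a real-analytic function on a connected open set vanishes identically if it vanishes on a set of positive measure.

We need two classical facts from [11]. First, for a continuous convex function on a convex body $S\subset R^n$, $N$ calls of the center-of-gravity method give a point $\hat x\in S$ with

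$$f(\hat x)-\min_Sf\ \le\ e^{-N/(3n)}\Big(\max_Sf-\min_Sf\Big).\tag{1.5}$$

Second, consider convex functions on the unit Euclidean ball with subgradients bounded by $L$. For an absolute constant $c>0$, every deterministic method needs at least

$$c\,\frac{L^2}{\varepsilon^2}\ \text{ calls if }\ \frac L{\sqrt n}\le\varepsilon\le cL,\qquad\quad c\,n\ln\frac{L}{\varepsilon\sqrt n}\ \text{ calls if }\ \varepsilon\le\frac{cL}{\sqrt n}.\tag{1.6}$$

For $L=M/2$, these problems belong to every class $\mathcal F(\Psi,M)$.

## 2 Optimal value as a function of the objective

Consider the function

$$v(\psi)=\min_{x\in Q}\psi(x),\qquad\psi\in\Psi.$$

It is continuous and concave, being a minimum of linear functionals. If $v$ is differentiable at $\psi$ and $y$ is a minimizer of $\psi$, then

$$Dv(\psi)[q]=q(y),\qquad q\in\Psi.\tag{2.1}$$

Indeed, the nonnegative function $\varphi\mapsto\varphi(y)-v(\varphi)$ vanishes at $\psi$.

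The objectives compatible with given answers of the oracle lie in an affine subspace of $\Psi$. If they have a common minimizer, then $v$ is affine on them. We therefore follow the directions along which $v$ is affine.

Denote by $\mathcal C$ the cone of functions in $\Psi$ that are convex on $Q$. Since $\mathcal C$ spans $\Psi$, it has nonempty interior. Adding a member of $\mathcal C$, in particular an affine function, to an interior point gives an interior point.

**Lemma 1** *There is an open ball $B\subset\mathcal C$ on which $v$ is analytic and has the following property: if $D^2v(\psi)[q,q]=0$ for all $\psi\in B$, then $q$ is a constant function.*

**Proof:**
We choose $B$ differently in two cases.

*Case 1: some function in $\mathcal C$ has a positive definite Hessian at a point $\bar x\in\operatorname{int}Q$.* Adding to it an interior point of $\mathcal C$ and a linear function, we get $\psi_0\in\operatorname{int}\mathcal C$ with $\nabla\psi_0(\bar x)=0$ and $\nabla^2\psi_0(\bar x)\succ0$.

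By the implicit function theorem, the equation $\nabla\psi(x)=0$ has an analytic solution $x(\psi)\in\operatorname{int}Q$ on a small ball $B\subset\mathcal C$ around $\psi_0$. By convexity $v(\psi)=\psi(x(\psi))$, so $v$ is analytic on $B$. Every point $y$ close to $\bar x$ minimizes a function from $B$, namely $\psi_0-\langle\nabla\psi_0(y),\cdot\rangle$.

*Case 2: there is no such function.* Fix $\varphi\in\operatorname{int}\mathcal C$ and a unit vector $\bar x$. Put $\psi_0=\varphi-\langle\nabla\varphi(\bar x)+\bar x,\cdot\rangle$. For $\psi=\psi_0$, the system

$$\nabla\psi(x)+\lambda x=0,\qquad\|x\|^2=1$$

has the solution $(x,\lambda)=(\bar x,1)$. Its Jacobian there is nonsingular, since $\nabla^2\psi_0(\bar x)+I\succ0$. Hence it has an analytic solution with $\lambda>0$ on a small ball $B\subset\mathcal C$ around $\psi_0$. This solution minimizes $\psi$ over $Q$, so $v$ is analytic on $B$. Every unit vector $y$ close to $\bar x$ minimizes a function from $B$, namely $\varphi-\langle\nabla\varphi(y)+y,\cdot\rangle$.

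Now let $D^2v[q,q]\equiv0$ on $B$. The Hessian of $v$ is semidefinite, so $D^2v[q,\cdot]\equiv0$. Thus $Dv[q]$ equals a constant $c$ on $B$. By (2.1), $q(y)=c$ at all the points $y$ mentioned above. In Case 1, analyticity gives $q\equiv c$. In Case 2, it gives $q=c$ on the unit sphere, which is connected.

Suppose that in Case 2 the function $q$ is not constant. Replacing it by $\pm(q-c)$, we may assume that $q=0$ on the sphere and $q(z)<0$ at an interior point $z$. For small $\tau>0$ we have $\varphi_1=\varphi+\tau q\in\mathcal C$. Let $\ell$ be the linearization of $\varphi$ at $z$. Then $\varphi_1-\ell$ is nonnegative on the sphere and negative at $z$.

Therefore, for all small $s$, the function $\varphi_1-\ell-\langle s,\cdot\rangle$ attains its minimum in $\operatorname{int}Q$. Thus $\nabla\varphi_1(\operatorname{int}Q)$ contains an open set. By Sard's theorem, $\nabla^2\varphi_1$ is nonsingular, and hence positive definite, at some interior point. This is excluded in Case 2. □

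Fix this ball $B$. For an affine subspace $A\subseteq\Psi$ that meets $B$, let $W(A)$ be the parallel linear subspace, and put

$$L(A)=\{q\in W(A):\ D^2v(\psi)[q,q]=0\ \ \forall\psi\in A\cap B\}.$$

We call $A$ *regular* if $L(A)$ contains only constant functions. By Lemma 1, $\Psi$ is regular.

A linear measurement of the objective cuts $A$ into parallel hyperplanes. The next lemma shows that, whichever measurement is chosen, almost all answers preserve regularity. Its proof is akin to the classical analysis of Hessians of constant rank [5].

**Lemma 2** *Let $a$ and $\rho$ be the center and the radius of the ball $A\cap B$. Let $e\in W(A)$ be a unit vector, $W'=W(A)\cap e^\perp$, and $A_t=a+te+W'$. Then $L(A_t)\subseteq L(A)$ for almost all $t\in(-\rho,\rho)$.*

**Proof:**
It is enough to consider $|t|<\rho'$ for an arbitrary $\rho'<\rho$. Choose $r>0$ with $(\rho')^2+r^2<\rho^2$. The function

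$$u(t,w)=-v(a+te+w),\qquad w\in W',$$

is convex and analytic for $t^2+|w|^2<\rho^2$. Put

$$H(t,w)=\nabla^2_{ww}u(t,w),\qquad S(t)=\int_{|w|\le r}H(t,w)\,dw.$$

A vector $q\in W'$ belongs to $\ker S(t)$ if and only if $\langle H(t,w)q,q\rangle=0$ for all $|w|\le r$. By analyticity in $w$, this gives $\ker S(t)=L(A_t)$.

The matrix $S(t)$ is analytic in $t$, so its rank is constant outside a discrete set. Let $J$ be an open interval avoiding this set. The orthogonal projector $P(t)$ onto $\ker S(t)$ is smooth on $J$. Take any $q_0\in W'$ and put $q(t)=P(t)q_0$.

The quadratic form of the full Hessian of $u$ vanishes at the vector $(0,q(t))$. Since this Hessian is positive semidefinite, the vector belongs to its kernel. Thus, for $t\in J$ and $|w|<r$,

$$H(t,w)q(t)=0,\qquad\langle\partial_t\nabla_wu(t,w),q(t)\rangle=0.\tag{2.2}$$

Differentiate the first identity in $t$ and the second in $w$:

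$$\partial_tH\,q+H\,q'=0,\qquad\partial_tH\,q=0.$$

Hence $Hq'=0$, that is, $q'(t)\in\ker S(t)$. Since $q_0$ is arbitrary, $PP'=P'$. By transposition, $P'P=P'$. On the other hand, $P^2=P$ gives $PP'+P'P=P'$. Therefore $P'=0$.

Thus the space $L(A_t)$ is the same for all $t\in J$. For each of its elements $q$, the function $D^2v[q,q]$ vanishes on an open subset of $A\cap B$. By analyticity, $q\in L(A)$. □

## 3 Lower complexity bound

Lemma 2 is an obstacle to *exact* minimization. We need more, since a method can see the scale of the objective and adjust its test points to it. The error must therefore be bounded from below uniformly over all methods.

A *strategy* evaluates finitely many linear functionals of an unknown $\psi\in\Psi$ and returns a point $\hat x(\psi)\in Q$. Each decision is a function of the previous answers. Define

$$Z=\{q\in\Psi:\ |q|=1,\ q\text{ has a zero in }Q\}.$$

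This set is compact and contains no constant function. A strategy is *blind on $A$* if, for every $\psi\in A\cap B$, all the functionals used for $\psi$ vanish at some common element of $Z\cap W(A)$. Denote by $\mu_A$ the uniform probability measure on $A\cap B$.

**Lemma 3** *For every $\eta>0$ there is $\delta>0$ with the following property. If a strategy is blind on $\Psi$, and $\psi(\hat x(\psi))-v(\psi)\le\delta$ on a Borel set $G\subseteq B$, then $\mu_\Psi(G)\le\eta$.*

**Proof:**
For affine subspaces of the same dimension that meet $B$, we write $A_j\to A$ if $W(A_j)\to W(A)$ and the centers $a_j$ of $A_j\cap B$ converge to the center $a$ of $A\cap B$. The radii then satisfy $\rho_j\to\rho>0$. We prove the following claim by induction on $r=\dim A$.

*Let $A$ be regular, $A_j\to A$, and $\delta_j\to0$. Let the $j$th strategy be blind on $A_j$ and have error at most $\delta_j$ on a Borel set $G_j\subseteq A_j\cap B$. Then $\mu_{A_j}(G_j)\to0$.*

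The lemma follows from the case $A_j=A=\Psi$.

For $r=0$ there are no blind strategies. Let $r\ge1$, and suppose that the claim fails. Passing to a subsequence, we may assume that $\mu_{A_j}(G_j)\ge\gamma>0$. As long as the $j$th strategy uses functionals that are constant on $A_j$, it acts in the same way for all $\psi\in A_j\cap B$. Passing to a subsequence again, we are in one of two cases.

*Case 1: every strategy stops after using only such functionals.* Then the $j$th strategy returns the same point $x_j$ for all $\psi\in A_j\cap B$. Choose linear isometries $T_j:R^r\to W(A_j)$. We may assume that $x_j\to\bar x$ and $T_j\to T$.

The sets $\{\xi:\ a_j+\rho_jT_j\xi\in G_j\}$ have relative measure at least $\gamma$ in the unit ball of $R^r$. So does the set of points $\xi$ lying in infinitely many of them. For each such $\xi$, continuity gives

$$\psi(\bar x)=v(\psi),\qquad\psi=a+\rho T\xi.$$

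By analyticity, this equality holds on all of $A\cap B$. Thus $v$ is affine there, and $L(A)=W(A)$. However, each $W(A_j)$ meets the compact set $Z$, so $W(A)$ meets it too. This contradicts the regularity of $A$.

*Case 2: every strategy reaches a first functional that is not constant on $A_j$.* Let $W_j'$ be its kernel in $W(A_j)$, and let $e_j\in W(A_j)$ be a unit normal to $W_j'$. We may assume that $e_j\to e$. Then $W_j'\to W'=W(A)\cap e^\perp$, and for every $s\in(-1,1)$,

$$A_j(s)\stackrel{\rm def}=a_j+s\rho_je_j+W_j'\ \to\ A(s)\stackrel{\rm def}=a+s\rho e+W'.$$

The $j$th strategy is blind on $A_j(s)$, since an element of $W(A_j)$ annihilated by all its functionals belongs to $W_j'$. By Lemma 2, $A(s)$ is regular for almost all $s$. By Fubini's theorem,

$$\mu_{A_j}(G_j)=c_r\int_{-1}^1\mu_{A_j(s)}\big(G_j\cap A_j(s)\big)\,(1-s^2)^{(r-1)/2}\,ds,$$

where $c_r$ depends only on $r$. By the induction hypothesis, the integrand tends to zero for almost all $s$. Dominated convergence gives $\mu_{A_j}(G_j)\to0$, a contradiction. □

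We can now prove the main result. Randomized methods are assumed to be Borel measurable.

**Theorem 1** *Let (A) hold. For any $\varepsilon>0$ and $\eta>0$, there is a probability distribution on a bounded set of convex functions in $\Psi$ with the following property. Every method, deterministic or randomized, that makes fewer than $\nu(\Psi)$ calls of the oracle finds an $\varepsilon$-solution with probability at most $\eta$. Consequently,*

$$\mathcal N(\Psi,M,\varepsilon)\ \ge\ \mathcal N(\Psi,0,\varepsilon)\ =\ \nu(\Psi),\qquad M\ge0.\tag{3.1}$$

*The same bound on the probability holds for methods that evaluate at most $\dim\Psi-2$ arbitrary, adaptively chosen linear functionals of the objective.*

**Proof:**
Take $\delta$ from Lemma 3. Let $f=(\varepsilon/\delta)\psi$, where $\psi$ is uniform in $B$, and let $g_x=\nabla f(x)$. Fix the random seed of the method. Each call evaluates $n+1$ linear functionals of $\psi$, so we obtain a strategy.

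This strategy is blind on $\Psi$. Indeed, it uses fewer than $\nu(\Psi)$ points, so some $q\in\Psi$ with $|q|=1$ vanishes at all of them together with its gradient. Such a $q$ belongs to $Z$. If no call is made, take a normalized linear function for $q$.

An $\varepsilon$-solution for $f$ is a $\delta$-solution for $\psi$. By Lemma 3, the probability of success is at most $\eta$ for every seed, and hence also on average.

Now let the method use at most $\dim\Psi-2$ arbitrary functionals. Their common kernel contains a nonzero $q$ with $q(0)=0$, so the strategy is again blind.

Finally, $\mathcal F(\Psi,0)$ consists of the convex members of $\Psi$. Calls at $\nu(\Psi)$ points satisfying (1.4) determine such a function, and hence its minimizers. This proves (3.1). □

For the space of affine functions we have $\nu=1$, which is the one iteration of [12]. The last assertion of the theorem shows that higher derivatives help only by supplying more numbers per call. The method must collect as many numbers as the objective has coefficients, apart from its additive constant.

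Analyticity cannot be replaced by infinite differentiability. Divide $[-1,1]$ into $m$ intervals, and let $b_i$ be a nonzero smooth function supported in the interior of the $i$th one. Let $\Psi$ be spanned by the affine functions, by $(x^{(1)})^2$, and by all $b_i(x^{(1)})$. This space is spanned by convex functions, and $\nu(\Psi)\ge m$.

Nevertheless, three calls suffice for exact minimization. A convex $f\in\Psi$ has the form $\varphi(x^{(1)})+\langle c,x\rangle$ with $c^{(1)}=0$, so we have to minimize $\varphi(t)-\|c\|\sqrt{1-t^2}$ over $[-1,1]$. Two calls at division points reveal $c$ and the quadratic part of $\varphi$. This gives $\varphi'$ at all division points, and locates an interval containing a minimizer. The third call reveals the coefficient of the corresponding $b_i$.

## 4 Variation modulo polynomials

We first show how interpolation can be used when $M>0$.

**Lemma 4** *Let the points $z_1,\dots,z_N\in Q$ and the number $\Lambda$ satisfy*

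$$\max_{x\in Q}|q(x)|\le\Lambda\max_{1\le i\le N}\max\{|q(z_i)|,\|\nabla q(z_i)\|_\infty\},\qquad q\in\Psi.\tag{4.1}$$

*Then $\mathcal N(\Psi,M,\varepsilon)\le N+\lceil3n\ln_+(5\Delta/\varepsilon)\rceil$, where $\Delta=(2\Lambda+1)M$.*

**Proof:**
Adding an affine function to $\psi$ in (1.3), we can ensure that $\psi(0)=f(0)$ and $\nabla\psi(0)=g_0$. Then $\|g_x-\nabla\psi(x)\|\le M$ on $Q$. Integration along the radii gives $|f(x)-\psi(x)|\le M$.

Call the oracle at $z_1,\dots,z_N$. Choose $\hat\psi\in\Psi$ whose values and partial derivatives at these points differ from the answers by at most $M$. Such a function exists, since $\psi$ is one. Applying (4.1) to $\psi-\hat\psi$, we get $|f(x)-\hat\psi(x)|\le\Delta$ on $Q$. If $M=0$, we are done. Otherwise, put

$$S=\operatorname{Conv}\Big\{x\in Q:\ \hat\psi(x)\le\min_Q\hat\psi+3\Delta\Big\}.$$

This is a convex body containing the minimizers of $f$. By convexity of $f$,

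$$\max_Sf\le\min_Q\hat\psi+4\Delta\le f^*+5\Delta.$$

It remains to apply (1.5). □

Any points satisfying (1.4) also satisfy (4.1) with a finite $\Lambda$. Hence the lower bound (3.1) is attained whenever $M/\varepsilon\le1/(10\Lambda+5)$.

Let $\mathcal P_p$ be the space of polynomials of degree at most $p$, where $p\ge2$, and put $m=\dim\mathcal P_p=\binom{n+p}p$. This space satisfies (A), since adding a large multiple of $\|x\|^2$ makes any polynomial convex on $Q$.

We use the theorem of Alexander and Hirschowitz [1]; see also [2]. It states that, for $p\ge3$ and generic points $z_1,\dots,z_N$, the linear map

$$q\ \mapsto\ \big(q(z_i),\nabla q(z_i)\big)_{i=1}^N,\qquad q\in\mathcal P_p,\tag{4.2}$$

has rank $\min\{m,N(n+1)\}$, with exactly four exceptions where the rank is smaller:

$$(n,p,N)=(2,4,5),\ (3,4,9),\ (4,3,7),\ (4,4,14).$$

Here "generic" means outside a proper algebraic subset.

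**Theorem 2** *Let $Q$ be the unit Euclidean ball and $n,p\ge2$. Then $\nu(\mathcal P_2)=n+1$. For $p\ge3$,*

$$\nu(\mathcal P_p)=\left\lceil\frac1{n+1}\binom{n+p}p\right\rceil,$$

*except for $(n,p)=(2,4),(3,4),(4,3),(4,4)$, where it is larger by one. Moreover,*

$$\nu(\mathcal P_p)\ \le\ \mathcal N(\mathcal P_p,M,\varepsilon)\ \le\ \nu(\mathcal P_p)+C_p\,n^{(p+1)/2}\sqrt{\ln n}+3n\ln\Big(1+\frac M\varepsilon\Big),\tag{4.3}$$

*where $C_p$ depends only on $p$. For $M=0$, the first inequality is an equality.*

**Proof:**
Any $n$ points are zeros of a nonzero affine function, whose square violates (1.4). On the other hand, an affine gradient is determined by its values at $n+1$ affinely independent points. Thus $\nu(\mathcal P_2)=n+1$.

For $p\ge3$, the generic rank of (4.2) is its maximal rank. It is attained at points of $Q$, since a nonzero polynomial cannot vanish on an open set. This gives the formula for $\nu=\nu(\mathcal P_p)$. In view of Theorem 1, it remains to prove the upper bound in (4.3).

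Write (4.2), with $N=\nu$, in the monomial basis, and let $|\cdot|$ be the Euclidean norm of the coefficients. Some $m\times m$ submatrix $J$ has a determinant that is a nonzero polynomial in the coordinates of the points. Its degree in each coordinate is at most $p(n+1)$.

Put $K=pn(n+1)$. We can then choose all the coordinates in $\{0,\frac1K,\dots,\frac{p(n+1)}K\}$ so that $\det J\ne0$. These points belong to $Q$. The entries of $J$ are integer multiples of $K^{-p}$ and have absolute value at most $p$. Hence $|\det J|\ge K^{-pm}$, and all singular values of $J$ are at most $pm$.

Fix $T>0$. Let $U$ be the span of the right singular vectors of $J$ with singular values below $e^{-T}$, and let $l=\dim U$. Then $K^{-pm}\le e^{-Tl}(pm)^m$, so

$$l\le\frac mT\ln(pmK^p).\tag{4.4}$$

Take a basis $u_1,\dots,u_l$ of $U$, and choose $y_1,\dots,y_l\in Q$ maximizing $|\det(u_i(y_j))|$. By Cramer's rule,

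$$\max_{x\in Q}|u(x)|\le\sum_{j=1}^l|u(y_j)|,\qquad u\in U.$$

Let the values and partial derivatives of $q\in\mathcal P_p$ be at most one in absolute value at all the points $z_i$ and $y_j$. Write $q=u+w$ with $u\in U$ and $w\perp U$. Since $Ju\perp Jw$,

$$e^{-T}|w|\le|Jw|\le|Jq|\le\sqrt m.$$

Thus $|w(x)|\le\sqrt m\,|w|\le me^T$ on $Q$. Consequently, for $x\in Q$,

$$|q(x)|\le l(1+me^T)+me^T\le3m^2e^T.$$

We have proved (4.1) for $\nu+l$ points, with $\Lambda=3m^2e^T$. By Lemma 4,

$$\mathcal N(\mathcal P_p,M,\varepsilon)\le\nu+l+1+3nT+3n\ln(45m^2)+3n\ln(1+M/\varepsilon).$$

Now take $T=n^{(p-1)/2}\sqrt{\ln n}$, and use (4.4) together with $m\le(n+1)^p$. □

For fixed $p\ge4$, the second term on the right of (4.3) is $o(n^{p-1})$. Therefore

$$\mathcal N(\mathcal P_p,M,\varepsilon)=(1+o(1))\frac{n^{p-1}}{p!}\qquad\text{if }\ \ln(1+M/\varepsilon)=o(n^{p-2}).$$

For arbitrary $M/\varepsilon$, combining (4.3) with (1.6) shows that the order of the complexity is $n^{p-1}+n\ln(1+M/\varepsilon)$.

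For example, a convex quartic polynomial whose values on $Q$ vary by at most $V$ can be minimized in $\lceil3n\ln_+(V/\varepsilon)\rceil$ calls. An estimate free of $V$ must allow about $n^3/24$ calls. In the plane, exactly six calls are needed.

## 5 General spaces

We now drop assumption (A) and look for an estimate that does not involve $n$. Let $\|\cdot\|$ be any norm. Let $d$ be a continuous function on $Q$, strongly convex with parameter $\sigma>0$, with minimizer $x_0$ and $d(x_0)=0$. Put $D=\max_Qd$ and $R=\sqrt{2D/\sigma}$. As in [12], define

$$V_\beta(s)=\max_{x\in Q}\{\langle s,x-x_0\rangle-\beta d(x)\},\qquad\beta>0,$$

and denote the maximizer by $\pi_\beta(s)$. By [12, Lemma 1], $V_\beta$ is convex, and its gradient $\pi_\beta(s)-x_0$ is Lipschitz continuous with constant $1/(\sigma\beta)$. Also, $V_\beta(0)=0$.

Put $k=\dim\Psi-n-1$, and consider the $k$-dimensional space of vector fields

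$$\mathcal G=\{\nabla q(\cdot)-\nabla q(x_0):\ q\in\Psi\}.$$

In this section we write $g_t$ for $g_{x_t}$. By (1.3), there is $F_*\in\mathcal G$ such that

$$\|g_x-g_0-F_*(x)\|_*\le M,\qquad x\in Q.\tag{5.1}$$

A first approximation to $F_*$ is obtained from an optimal design [6]. The next lemma is a standard exchange argument; compare with [8].

**Lemma 5** *There are points $z_i\in Q$ and vectors $e_i$ with $\|e_i\|\le1$, $i=1,\dots,2k$, such that*

$$\|F(x)\|_*\ \le\ |F|\stackrel{\rm def}=\Big(\sum_{i=1}^{2k}\langle F(z_i),e_i\rangle^2\Big)^{1/2},\qquad F\in\mathcal G,\ x\in Q.\tag{5.2}$$

**Proof:**
We may assume that $k\ge1$. In a basis of $\mathcal G$, the functionals $F\mapsto\langle F(x),e\rangle$, with $x\in Q$ and $\|e\|\le1$, form a compact set spanning $R^k$. Choose elements $a_1,\dots,a_{2k}$ of this set maximizing the determinant of $S=\sum a_ia_i^T$.

Since $\sum a_i^TS^{-1}a_i=k$, some index $i$ has $a_i^TS^{-1}a_i\le\frac12$. The matrix $S'=S-a_ia_i^T$ then satisfies $0\prec S'\preceq S$ and $\det S'\ge\frac12\det S$. For any element $a$ of our set, maximality gives

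$$\det S\ge\det(S'+aa^T)\ge\tfrac12(1+a^TS^{-1}a)\det S.$$

Thus $a^TS^{-1}a\le1$, and (5.2) follows from the Cauchy–Schwarz inequality. □

A least-squares fit at these points has uniform error at most $\sqrt{2k}\,M$. This amplification is familiar for misspecified linear models [7]. Using that bound at every step would multiply the complexity estimate by $k$.

We avoid this by correcting the fit during the run. The scheme below combines dual averaging with predicted gradients, as in [14], and relaxation steps in the spirit of [9].

> **Initialization:** Choose $\beta>0$ and set $s_0=0$. Call the oracle at $x_0,z_1,\dots,z_{2k}$. Let $F_1\in\mathcal G$ minimize $\sum_i\langle g_{z_i}-g_0-F(z_i),e_i\rangle^2$.
>
> **Iteration** ($t\ge1$):
>
> 1. Find $x_t\in Q$ such that $x_t=\pi_\beta(-s_{t-1}-g_0-F_t(x_t))$.
> 2. Compute $g_t$ and set $s_t=s_{t-1}+g_t$.
> 3. Let $F_{t+1}$ be the projection of $F_t$, in the norm $|\cdot|$, onto the set $\{F\in\mathcal G:\ \|g_t-g_0-F(x_t)\|_*\le M\}$. $\qquad$ (5.3)

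The point in Step 1 exists by Brouwer's theorem. Finding it needs no oracle calls, and we make no claim about its arithmetic cost.

**Theorem 3** *Let problem (1.1) satisfy (1.3) with $M>0$. Run $N\ge1$ iterations of (5.3) with $\beta=M(\sqrt N+\sqrt{2k})/\sqrt{2\sigma D}$, and put $\hat x=\frac1N\sum_{t=1}^Nx_t$. Then*

$$f(\hat x)-f^*\ \le\ \max_{x\in Q}\frac1N\sum_{t=1}^N\langle g_t,x_t-x\rangle\ \le\ MR\left(\frac1{\sqrt N}+\frac{\sqrt{2k}}N\right).\tag{5.4}$$

*In particular,*

$$\mathcal N(\Psi,M,\varepsilon)\le3k+1+\lceil4M^2R^2/\varepsilon^2\rceil.\tag{5.5}$$

**Proof:**
A least-squares fit is an orthogonal projection in $R^{2k}$. Hence (5.1) gives $|F_1-F_*|^2\le2kM^2$. The convex set in Step 3 contains $F_*$, so

$$|F_{t+1}-F_*|^2\le|F_t-F_*|^2-|F_{t+1}-F_t|^2.$$

Thus $\sum_t|F_{t+1}-F_t|^2\le2kM^2$.

Denote $p_t=g_0+F_t(x_t)$ and $\rho_t=\|g_t-p_t\|_*$. By Step 3 and (5.2), we have $\rho_t\le M+|F_{t+1}-F_t|$. Therefore

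$$\Big(\sum_{t=1}^N\rho_t^2\Big)^{1/2}\le M(\sqrt N+\sqrt{2k}).\tag{5.6}$$

By Step 1, $\nabla V_\beta(-s_{t-1}-p_t)=x_t-x_0$. Using first the smoothness and then the convexity of $V_\beta$, we get

$$\begin{aligned}V_\beta(-s_t)&\le V_\beta(-s_{t-1}-p_t)-\langle g_t-p_t,x_t-x_0\rangle+\frac{\rho_t^2}{2\sigma\beta}\\&\le V_\beta(-s_{t-1})-\langle g_t,x_t-x_0\rangle+\frac{\rho_t^2}{2\sigma\beta}.\end{aligned}$$

Sum these inequalities. Since $V_\beta(-s_N)\ge-\langle s_N,x-x_0\rangle-\beta D$ for all $x\in Q$, we obtain

$$\sum_{t=1}^N\langle g_t,x_t-x\rangle\le\beta D+\frac1{2\sigma\beta}\sum_{t=1}^N\rho_t^2\overset{(5.6)}\le MR(\sqrt N+\sqrt{2k}).$$

This is the second inequality in (5.4). The first follows from the convexity of $f$.

For $N=k+\lceil4M^2R^2/\varepsilon^2\rceil$ we have $\sqrt N\ge2MR/\varepsilon$ and $N\ge4\sqrt k\,MR/\varepsilon$. Hence the right-hand side of (5.4) is at most $\varepsilon$. The initialization takes $2k+1$ further calls. □

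The middle expression in (5.4) is the normalized truncated gap function of [12], from which approximate dual solutions are derived. The space $\Psi$ affects only the lower-order term of its bound.

The estimate (5.5) cannot be improved in order. Let $Q$ be the unit Euclidean ball and $d(x)=\frac12\|x\|^2$, so that $R=1$. Let $\Psi_k$ be spanned by the affine functions and the powers $(x^{(1)})^j$, $j=2,\dots,k+1$. For $n\ge2$ this space satisfies (A).

If $2N\le k+1$, the function $\prod_{i=1}^N(x^{(1)}-z_i^{(1)})^2$ violates (1.4). Hence $\nu(\Psi_k)\ge1+k/2$. By Theorem 1, (1.6) and (5.5),

$$\mathcal N(\Psi_k,M,\varepsilon)=\Theta\Big(1+k+\frac{M^2}{\varepsilon^2}\Big),\qquad M>0,\quad n\ge\max\{2,M^2/\varepsilon^2\}.$$

Finally, $k$ in (5.5) cannot be replaced by $\nu(\Psi)$. Fix $M>0$, $\varepsilon>0$ and $n\ge k+1\ge2$. Let $\Psi_k^\tau$ be spanned by the affine functions and

$$(x^{(1)})^j+\tau(x^{(j)})^2,\qquad j=2,\dots,k+1,$$

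where $\tau>0$. The origin and any point of $Q$ with nonzero coordinates satisfy (1.4), so $\nu(\Psi_k^\tau)=2$.

However, the hard functions given by Theorem 1 for $\Psi_k$ form a bounded set. For small $\tau$ they therefore all belong to $\mathcal F(\Psi_k^\tau,M)$, and $\mathcal N(\Psi_k^\tau,M,\varepsilon)\ge1+k/2$. Thus the threshold for $M/\varepsilon$ below which (3.1) is attained must depend on the space.
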